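# An Additive Approximation Scheme for Graph Stress Minimization with Orthogonal Ordering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stress majorization can be made to respect orthogonal ordering constraints, but it remains a local method with no bound on the quality of its final drawing. In this paper we show that the constrained problem can be approximated globally. For every fixed dimension and $\varepsilon>0$, we give a randomized polynomial-time algorithm that takes a connected unweighted $n$-node graph, with arbitrary levels on each axis, and returns a feasible layout whose Kamada–Kawai stress is at most $\mathrm{OPT}+\varepsilon n^2$. With the bound $(1+\varepsilon)\mathrm{OPT}+\varepsilon n^2$, the result extends to general metrics, rectangular regions for nodes and arbitrary linear constraints on the boundaries of the levels, provided that distances and drawing size are polynomially bounded relative to the smallest distance. In contrast, for general separation constraints and a small fixed $\varepsilon$, this guarantee is NP-hard to achieve, even for complete graphs in the plane.

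**Keywords:** graph layout, stress, ordering constraints, separation constraints, approximation schemes

## 1 Introduction

Force-directed methods draw a graph by minimizing an energy. One of the most widely used energies is the *stress* of Kamada and Kawai [17], which is commonly minimized by majorization [15]. Dwyer, Koren and Marriott [10] showed that majorization can efficiently handle *orthogonal ordering constraints*. Here each axis comes with a division of the nodes into levels, and the coordinates must respect the order of the levels. Their solver converges to the optimum of each quadratic subproblem. Stress itself is not convex, however, so this does not tell us how the final drawing compares with the best feasible one. They also asked how far the class of constraints could be widened, naming rectangular regions, general separation constraints and general linear constraints.

In this paper we study both issues for the global optimum. In any fixed dimension, for every connected unweighted graph and every choice of levels, a feasible layout with stress at most $\mathrm{OPT}+\varepsilon n^2$ can be found in randomized polynomial time. For scale, the layout with all nodes at one point has stress $\binom n2$. Within a drawing area of polynomial size we can also allow rectangular regions and any linear constraints on the level boundaries, at the price of a further factor $1+\varepsilon$. In particular, once the orthogonal order of a drawing is completely fixed, arbitrary linear constraints on its coordinates are allowed. Without such an order, we show that constraints as simple as $x_i\le x_j$ and $y_i\le y_j$ make approximation NP-hard. These are complexity results: the degree of our polynomial is far too large for practical use.

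The difficulty is that the terms of the stress are unbounded. A single edge stretched to length $n$ costs about $n^2$, and the constraints may pull apart nodes that are close in the graph. It is therefore not enough to get most pairs right. We first use an exchange argument, based on harmonic functions, to show that the boundaries of all levels can be fixed after guessing only logarithmically many bits. Each node is then confined to a box. We next show that inverse-square weights on any metric space admit a decomposition under which the remaining problem can be solved by dynamic programming.

## 2 Background

Ordering constraints on one axis underlie the DiG-CoLa method for directed graphs [9]. On both axes they express one of the models of the mental map proposed by Misue et al. [20]. IPSep-CoLa [11] extended constrained majorization to general separation constraints, again as a local method. Brandes and Pampel [5] proved that order-preserving drawing with uniform edge lengths is NP-hard even for paths. Bandyapadhyay et al. [4] gave a constant-factor approximation for order-preserving overlap removal, where the objective is area.

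Global guarantees for stress have been studied without constraints. Demaine et al. [8] proved NP-hardness on the line and achieved error $\varepsilon n^2$ in time $n^2\exp((\Delta/\varepsilon)^{O(1)})$, where $\Delta$ is the ratio of the largest distance to the smallest. Bakshi et al. [3] reduced the dependence on $\Delta$ to quasi-polynomial, with normalized stress $\tilde O(\log\Delta)\,\mathrm{OPT}^{\Omega(1)}+\varepsilon$. Anderson et al. [1] gave additive schemes for unit weights and for dense regular weights. However, none of these works treats ordering constraints, and we know of no earlier global guarantee for the problem of [10].

Several of our tools are known. We use the density nets of Chan et al. [7], the random partitions of Calinescu et al. [6], and matrix regularity in the style of Frieze and Kannan [14]. Dynamic programming over a random hierarchy follows Arora [2] and Talwar [22]. Our exchange argument generalizes translation submodularity [21], with a superharmonic function in place of a constant shift.

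## 3 Problem formulation

Let $V$ be a set of $n$ nodes with a rational metric satisfying $1\le d_{ij}\le\Delta$ for $i\ne j$, where $\Delta\ge2$ is an integer. A layout $X$ places node $i$ at $X_i\in\mathbb R^D$, and

$$\mathrm{stress}(X)=\sum_{i<j}d_{ij}^{-2}\big(|X_i-X_j|-d_{ij}\big)^2 .$$

On each axis the nodes are divided into nonempty levels $1,\dots,m$, where $m$ may depend on the axis. Level $k$ occupies a *band* $[p_k,q_k]$. The boundaries of the bands are variables subject to

$$-\Delta\le p_1\le q_1\le p_2\le\dots\le q_m\le\Delta .$$

The input may impose any further system of non-strict rational linear inequalities on the boundaries of all axes. It may also give each node a closed, rational, axis-parallel box. A layout is *feasible* if, for some admissible boundaries, every node lies in its box and in its band on every axis. We assume that a feasible layout exists and write $\mathrm{OPT}$ for the least stress of one. We call this the Banded Stress Minimization (BSM) problem. Without boxes and further inequalities, and for large enough $\Delta$, it is the problem of [10].

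Fix $D$ and a rational $\varepsilon\in(0,1)$. A *constant* may depend on these two only. We write $\langle f_i\rangle=n^{-1}\sum_i f_i$, $\langle f_{ij}\rangle_j=n^{-1}\sum_j f_{ij}$ and $\langle f_{ij}\rangle=n^{-2}\sum_{i,j}f_{ij}$, omitting terms with a zero denominator. Put $E=18/\varepsilon^2$ and $\eta=\varepsilon^2/(8E)$.

Let $r_i$ be the least $r\ge1$ for which the closed ball of radius $r$ about $i$ contains at least $\eta n$ nodes. Then

$$|r_i-r_j|\le d_{ij}. \tag{1}$$

A pair is *far* if $d_{ij}\ge\max(r_i,r_j)$. For layouts, and also for single coordinate vectors, define

$$Q(X)=\Big\langle\frac{|X_i-X_j|^2}{d_{ij}^2}\Big\rangle,\qquad R(X)=\Big\langle\mathbf 1_{\rm far}\frac{|X_i-X_j|}{d_{ij}}\Big\rangle,\qquad N(X)=\Big\langle\frac{|X_i|^2}{r_i^2}\Big\rangle,$$

and let $F=Q-2R$. At most $2\eta n^2$ ordered pairs of distinct nodes are not far. Expanding the stress and applying Cauchy–Schwarz to these pairs gives

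$$0\le F(X)+1-\tfrac1n-\tfrac2{n^2}\,\mathrm{stress}(X)\le2\sqrt{2\eta Q(X)} . \tag{2}$$

The right side is at most $\varepsilon$ when $Q(X)\le E$, so we will minimize $F$. The advantage of keeping only far pairs in $R$ is that

$$|R(X)-R(Y)|\le2\big\langle|X_i-Y_i|/r_i\big\rangle. \tag{3}$$

## 4 Algorithm

The algorithm, *solve_BSM*, is outlined in Figure 1. It reduces BSM to a list of *box instances*. A box instance consists of a layout $Z$ with $Q(Z)\le E$ and boxes $\Xi_i\subset\mathbb R^D$. Each $\Xi_i$ contains the origin and lies within a constant distance $K$ of it. We write $X[\xi]$ for the layout with positions $Z_i+r_i\xi_i$, and require it to be feasible whenever $\xi_i\in\Xi_i$ for all $i$.

Fix an optimal layout $X^*$ together with its boundaries. Until the proof of Theorem 1 we assume $Q(X^*)\le16/\varepsilon^2$, so that $Q(X^*)+2\varepsilon\le E$.

```
procedure solve_BSM
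  candidates ← { a feasible layout minimizing Q }
  for each anchor map and each sequence of answers do        (4.1)
    compute the reference layout Z and its box instance
    divide the nodes into random blocks                      (4.2)
    list the profiles of each block                          (4.3)
    choose profiles ζ and displacements ξ by dynamic programming
    damp ξ near the borders of the blocks
    add the resulting layout to candidates
  end for
  return the candidate of least stress
```

**Fig. 1.** Algorithm to find a nearly optimal solution of a BSM problem.

### 4.1 Fixing the bands

We begin by guessing the rough location of each node.

**Lemma 1.** *We can list $\Delta^{O(1)}$ maps $A:V\to[-\Delta,\Delta]^D$, each taking at most $1/\eta$ values, such that one of them has $N(X^*-A)\le18E/\eta+D$.*

*Proof.* Scan the nodes $i$ by increasing $r_i$, and select the ball of radius $r_i$ about $i$ if it misses all balls selected earlier. At most $1/\eta$ balls are selected. The ball of any node $i$ meets a selected ball $B$ of no larger radius, so all of $B$ is within $3r_i$ of $i$. By Jensen's inequality, the squared distance from $X_i^*$ to the mean of $X^*$ on $B$ is at most $(9r_i^2/\eta)\langle|X_i^*-X_j^*|^2/d_{ij}^2\rangle_j$. Taking $A_i$ to be the integer point nearest to this mean gives the bound. We list all choices of one integer point per selected ball. □

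We call $A$ the *anchor map*, and analyze the correct choice. Set $\lambda=\varepsilon/(18E/\eta+D)$ and

$$P(X)=Q(X)+\lambda N(X-A),$$

so that $P(X^*)\le Q(X^*)+\varepsilon$. For $v\in\mathbb R^V$ write $\|v\|^2=Q(v)+\lambda N(v)=v^T\mathcal Lv$. The symmetric matrix $\mathcal L$ is positive definite, has nonpositive off-diagonal entries, and has row sums $\lambda/(nr_i^2)$.

Lower-case letters $x,y,z$ denote the coordinates of layouts $X,Y,Z$ on one axis. Expanding the quadratic gives

$$P(Y)+P(X+Z-Y)=P(X)+P(Z)-2\sum_{\rm axes}(y-z)^T\mathcal L(x-y).$$

Hence, if $Z$ minimizes $P$ on a set containing $X+Z-Y$, then

$$P(Y)\le P(X)-2\sum_{\rm axes}(y-z)^T\mathcal L(x-y). \tag{4}$$

Consider the random walk that moves from $i$ to $j\neq i$ with probability $-\mathcal L_{ij}/\mathcal L_{ii}$ and otherwise dies. Given a set $S$ of *fixed* nodes, let $H_{ij}$ be the probability that the walk started at $i$ first visits $S$ at $j$, counting time zero. Thus $Hv=v$ on $S$, and $\mathcal LHv=0$ off $S$. The *harmonic measure* $\nu(j)=n^{-1}\sum_iH_{ij}$ has total mass at most 1. When $S$ shrinks, the measure of a node that remains in $S$ cannot decrease.

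**Lemma 2.** *For $B\subseteq S$ and $u\in\mathbb R^V$, the vector $s=H(|u|\mathbf 1_B)$ satisfies $\langle s_i/r_i\rangle\le\|u\|\sqrt{\nu(B)/\lambda}$.*

*Proof.* The columns of $\mathcal LH$ are supported on $S$. For distinct $j,k\in S$ this gives $(H^T\mathcal LH)_{jk}=(\mathcal LH)_{jk}\le0$. It also gives $H^T\mathcal LH\mathbf 1=H^T\mathcal L\mathbf 1$, and shows that $Hu$ is $\mathcal L$-orthogonal to $u-Hu$. Therefore

$$\|u\|^2\ge\|Hu\|^2\ge\sum_j(H^T\mathcal L\mathbf 1)_ju_j^2=\frac\lambda n\sum_{i,j}H_{ij}\frac{u_j^2}{r_i^2}.$$

Now apply Cauchy–Schwarz with weights $H_{ij}/n$, for $i\in V$ and $j\in B$. □

Next we divide each axis into cells. Fix a positive rational constant $\alpha\le\varepsilon\sqrt{\lambda/E}/(28D)$. Let $\omega(t)$ be 1 plus the distance from $t$ to the nearest anchor coordinate on this axis. Cut $[-\Delta,\Delta]$ into closed *cells* at the points $t_0=-\Delta$ and $t_{k+1}=t_k+\alpha\omega(t_k)/8$. As $\omega$ is 1-Lipschitz,

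$$|t-t'|\le\alpha\,\omega(t)\quad\text{whenever $t,t'$ lie in equal or adjacent cells.} \tag{5}$$

The integral of $1/\omega$ is at least $\alpha/16$ over each cell but the last, and is $O(\log\Delta)$ in total. So the number of cells is $G=O(\log\Delta)$. By *the cell of* a point we mean the leftmost cell containing it.

A *run* is a sequence of consecutive levels. Its *ends* are the lower boundary of its first band and the upper boundary of its last. A run is *wide* if, in $X^*$, the cells of its ends are neither equal nor adjacent. A wide run spans a whole cell, so there are at most $G$ disjoint wide runs.

On each axis we ask the following questions about $X^*$, with $\tau=\alpha^2/G$. Initially all nodes are fixed.

1. While some unexamined level has harmonic measure at least $\tau$, examine the first such level by asking whether it is wide. If it is, declare it *free*, remove its nodes from $S$, and recompute $\nu$.
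2. Make each examined level a run of its own. Cut each maximal stretch of unexamined levels into runs, closing a run as soon as its measure reaches $\tau$. These runs have measure less than $2\tau$.
3. Ask for the cells of the ends of all these runs.

At most $G$ examined levels are wide. The others keep measure at least $\tau$, so there are at most $1/\tau$ of them. Thus step 1 asks $O(\log\Delta)$ yes/no questions and step 2 forms $O(\log\Delta)$ runs. The answers in step 3 form a monotone sequence of $O(\log\Delta)$ cells out of $G$, which leaves $2^{O(\log\Delta)}$ possibilities. We can therefore try all $\Delta^{O(1)}$ sequences of answers that declare at most $G$ levels wide on each axis.

For a given sequence, let $\mathcal K$ be the set of layouts that are feasible with boundaries agreeing with step 3, in the sense that each end lies in the reported closed cell. By convex quadratic programming we find a *reference layout* $Z$ minimizing $P$ on $\mathcal K$, together with such boundaries. We discard the sequence if $\mathcal K$ is empty or $Q(Z)>E$. For the true answers we have $X^*\in\mathcal K$, so $P(Z)\le E$. The next lemma shows that we may then adopt all the boundaries of $Z$.

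**Lemma 3.** *For the true answers there is a layout $X'$, feasible with the boundaries of $Z$, such that $P(X')\le P(X^*)$ and $R(X')\ge R(X^*)-\varepsilon/2$.*

*Proof.* Work on one axis, write $x$ for the coordinates of $X^*$, and let $u=x-z$. Then $\|u\|\le2\sqrt E$. Put $g_i=\omega(x_i)+\omega(z_i)$. The function $\omega$ is 1-Lipschitz, and $\omega(t)$ is at most 1 plus the distance from $t$ to the coordinate of $A_i$. Hence $\|g\|\le2(\sqrt E+\sqrt\lambda)\le4\sqrt E$.

Let $s'$ minimize $\|s'\|$ subject to $s'\ge\alpha g$. Then $\|s'\|\le4\alpha\sqrt E$. Also $\mathcal Ls'\ge0$, since any coordinate of $s'$ may be increased. Let $B$ be the set of fixed nodes in wide runs. These runs are unexamined, so $\nu(B)\le2\tau G=2\alpha^2$. Set $s=s'+H(|u|\mathbf 1_B)$. This vector has three properties.

* On free nodes, $\mathcal Ls\ge0$.
* On fixed nodes, $s\ge|u|$. This is immediate on $B$, and follows from (5) on runs that are not wide.
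* By Lemma 2, $\langle s_i/r_i\rangle\le\|s'\|/\sqrt\lambda+\|u\|\sqrt{2\alpha^2/\lambda}\le7\alpha\sqrt{E/\lambda}$.

Let $v_i$ be the point of $[-s_i,s_i]$ nearest to $u_i$, and define $x'=x-v$ and $z'=z+v$. Doing this on every axis gives layouts $X'$ and $Z'=X^*+Z-X'$.

We claim that $X'$ is feasible with the boundaries of $Z$, and $Z'$ with those of $X^*$. Both $x_i'$ and $z_i'$ lie between $x_i$ and $z_i$, so the boxes are respected. For a fixed node, $x_i'=z_i$ and $z_i'=x_i$. For a free node, let $q$ and $q^*$ be the upper boundaries of its band in $Z$ and $X^*$. They lie in a common cell. If $x_i\le q$, then $x_i'\le q$. Otherwise $q<x_i\le q^*$, so $x_i-q\le\alpha\omega(x_i)\le s_i$ and $x_i'=\max(z_i,x_i-s_i)\le q$. The lower boundary and the layout $Z'$ are treated symmetrically. This proves the claim, and shows that $Z'\in\mathcal K$.

By (4), $P(X')\le P(X^*)-2\sum_{\rm axes}(u-v)^T\mathcal Lv$. If $u_i>v_i$, then $i$ is free and $v_i=s_i$. Since $v\le s$ everywhere, $(\mathcal Lv)_i\ge(\mathcal Ls)_i\ge0$. Likewise $u_i<v_i$ implies $(\mathcal Lv)_i\le0$. So $P(X')\le P(X^*)$. Finally, (3) gives $|R(X')-R(X^*)|\le14D\alpha\sqrt{E/\lambda}\le\varepsilon/2$. □

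Let $I$ be a large integer constant. Let $\Xi_i$ consist of those $\xi_i\in[-4^I,4^I]^D$ for which $Z_i+r_i\xi_i$ lies in the box of $i$ and in its bands in $Z$. This defines a box instance with $K=D4^I$.

**Lemma 4.** *For the true answers there are $\xi_i^\circ\in\Xi_i$ with $Q(X[\xi^\circ])\le E$ and $F(X[\xi^\circ])\le F(X^*)+4\varepsilon$.*

*Proof.* On one axis, now let $u=x'-z$. Then $\|u\|\le2\sqrt E$ and $N(u)\le4E/\lambda$. Let $\pi(k)$ be the fraction of nodes with $|u_i|>kr_i$. Summing over $k=1,2,4,\dots$ gives $\sum k^2\pi(k)\le2N(u)$. So some power of two $k\in[2^I,4^I]$ has $k^2\pi(k)\le8E/(\lambda I)$.

Let $v_i$ be the point of $[-kr_i,kr_i]$ nearest to $u_i$. Put $t=u-v$ and $y=z+v$. The resulting layout $Y$ has the form $X[\xi^\circ]$ with $\xi_i^\circ\in\Xi_i$. The layout $X'+Z-Y$ lies coordinatewise between $X'$ and $Z$, and so belongs to $\mathcal K$. Thus (4) applies, and we must bound $-v^T\mathcal Lt$.

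We have $v_it_i\ge0$, so the only positive contributions come from pairs with, say, $t_i>t_j$ and $v_i<v_j$. For such a pair, either $t_i>0$ and $v_i=kr_i$, or $t_j<0$ and $v_j=-kr_j$. In both cases (1) gives $v_j-v_i\le kd_{ij}$, and hence $t_i-t_j\le|u_i-u_j|+kd_{ij}$. These pairs, in either order, form a fraction at most $2\pi(k)$ of all pairs. Therefore

$$-v^T\mathcal Lt\le k\sqrt{2\pi(k)}\,\|u\|+2k^2\pi(k).$$

Also $\langle|t_i|/r_i\rangle\le N(u)/k$. Both bounds tend to zero as $I$ grows, uniformly over inputs. For a suitable constant $I$ we get $P(Y)\le P(X')+\varepsilon\le Q(X^*)+2\varepsilon$ and $R(Y)\ge R(X^*)-\varepsilon$. Since $Q\le P$, the lemma follows. □

### 4.2 Dividing the nodes into blocks

Fix a box instance, and any $\xi^\circ$ in its boxes with $Q(X[\xi^\circ])\le E$. In this subsection and the next, $O(\cdot)$ hides factors depending only on $D$, $E$ and $K$. We use a large integer constant $J$, which controls the final error, and put $\bar M=2^{J+1}$. All later constants are chosen in terms of $J$.

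Define

$$\delta_{ij}=\frac{d_{ij}}{d_{ij}+r_i+r_j}.$$

This is a metric of diameter less than 1. Indeed $\delta_{ik}\le(d_{ij}+d_{jk})/(d_{ij}+d_{jk}+r_i+r_k)$, and by (1) this denominator is at least that of $\delta_{ij}$ and that of $\delta_{jk}$. Note that $r_i/d_{ij}\le1/\delta_{ij}$ and $d_{ij}+r_i+r_j\le2(d_{ij}+r_i)$.

With $U_i=r_i\xi_i^\circ$ we have $r_i|\xi_i^\circ-\xi_j^\circ|\le|U_i-U_j|+Kd_{ij}$. So $|\xi_i^\circ-\xi_j^\circ|/\delta_{ij}\le2|U_i-U_j|/d_{ij}+6K$. As $Q(U)\le4E$,

$$\big\langle|\xi_i^\circ-\xi_j^\circ|^2/\delta_{ij}^2\big\rangle=O(1). \tag{6}$$

Let $W_i(s)=\langle(\delta_{ij}+s)^{-2}\rangle_j$, including the term $j=i$. This is a decreasing bijection of $(0,\infty)$ to itself; let $\rho_i(\cdot)$ be its inverse. Choose $M$ at random with $\log_2M$ uniform in $[1,J+1]$, and write $\rho_i=\rho_i(M)$. Then $(n\bar M)^{-1/2}\le\rho_i\le1$. Since $W_j(s+\delta_{ij})\le W_i(s)$, we also have $|\rho_i-\rho_j|\le\delta_{ij}$.

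A pair is *long* if $\delta_{ij}\ge(\rho_i+\rho_j)/10$, and *short* otherwise. A short pair has $\delta_{ij}<\min(\rho_i,\rho_j)/4$. From $W_i(\rho_i)=M$ we obtain

$$\langle\mathbf 1_{\rm long}\,\delta_{ij}^{-2}\rangle_j\le121M,\qquad\langle\mathbf 1_{\rm short}\rangle_j\le2M\rho_i^2. \tag{7}$$

We use the following known fact ([6, 12]; see [19, Lemma 3.1]). For any finite metric space and $T>0$, one can sample in polynomial time a partition into parts of diameter at most $T$, such that for $s\le T/8$ the ball $\mathrm{Ball}(i,s)$ meets more than one part with probability at most

$$\frac{16s}T\,\ln\frac{|\mathrm{Ball}(i,T)|}{|\mathrm{Ball}(i,T/8)|}. \tag{8}$$

Sample such partitions for the metric $\delta$ and $T=2^{-1},2^{-2},\dots$, independently of $M$. The *clusters of depth $\ell$* are the parts of the common refinement of the first $\ell$ partitions. They form a tree whose root, at depth 0, is $V$. Only $O(\log(n\bar M))$ depths will be needed.

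Let $L=2^b$ for an integer constant $b\ge22$. Say that $(i,s)$ is *split* if $\mathrm{Ball}(i,s)$ meets two clusters of some depth $\ell$ with $2^{-\ell}\ge Ls$. In a general metric this may be likely for a particular $s$. The next lemma shows that it is unlikely at the scales that carry the weight.

**Lemma 5.** *For every node $i$,*

$$\int_{\rho_i(\bar M)}^\infty\Pr[(i,s)\text{ is split}]\;|W_i'(s)|\,ds=O(\bar M/\sqrt L).$$

*Proof.* Let $\psi(s)=\langle s(\delta_{ij}+s)^{-3}\rangle_j$. The measure $|W_i'(s)|\,ds=2\psi(s)\,ds/s$ has mass $\bar M$ on the range of integration. Call $s$ *tame* if $\psi(2^ts)\le2^{t/2}\psi(s)$ for all integers $t\ge b$. The values that fail for a given $t$ have measure at most

$$2^{-t/2}\int_{\rho_i(\bar M)}^\infty2\psi(2^ts)\,\frac{ds}s\le2^{-t/2}\bar M.$$

So the values that are not tame have measure $O(\bar M/\sqrt L)$.

Let $s$ be tame and let $T=2^{-\ell}\ge Ls$. Choose $t\ge b$ such that $s'=2^ts$ satisfies $s'\le T<2s'$. Then

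$$|\mathrm{Ball}(i,T)|/n\le27s'^2\psi(s')\le27\cdot2^{5t/2}s^2\psi(s).$$

If $\delta_{ij}>T/8$ then $\delta_{ij}+s'\le9\delta_{ij}$. Hence

$$s^2\psi(s)\le|\mathrm{Ball}(i,T/8)|/n+729\cdot2^{-t}s^2\psi(s')\le|\mathrm{Ball}(i,T/8)|/n+\tfrac12s^2\psi(s).$$

The logarithm in (8) is therefore $O(t)$, and the $\ell$-th partition cuts $\mathrm{Ball}(i,s)$ with probability $O(t2^{-t})$. Different depths give different $t$. So a tame $s$ is split with probability $O(b2^{-b})=O(1/\sqrt L)$. □

Let $h$ be an integer constant, and choose $\theta$ independently and uniformly from $\{1,\dots,h\}$. Let $\ell_i$ be the largest $\ell\in\{0,\theta,\theta+h,\theta+2h,\dots\}$ with $2^{-\ell}\ge\rho_i$. Thus

$$\rho_i\le2^{-\ell_i}<2^h\rho_i. \tag{9}$$

The *block* of $i$ consists of the nodes $j$ with $\ell_j=\ell_i$ that share its cluster of depth $\ell_i$.

For a cluster $C$ of depth $\ell(C)$, let $V_C=\{i\in C:\ell_i\ge\ell(C)\}$. This set is the disjoint union of at most one block and the sets $V_{C'}$ for the children $C'$ of $C$. If $i,j\in V_C$ then $2^{-\ell(C)}\ge(\delta_{ij}+\rho_i)/2$. Summing a geometric series for each pair gives

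$$\sum_C4^{\ell(C)}|V_C|^2/n^2=O(M). \tag{10}$$

Two kinds of defect can occur. A node $i$ is *exposed* if some node outside its block is at $\delta$-distance less than $\rho_i/2$. For the second kind, let $C(i,j)$ be the deepest cluster $C$ with $i,j\in V_C$, and put $L'=40L2^h$. A long pair is *cut early* if $\delta_{ij}<2^{-\ell(C(i,j))}/L'$. We measure these defects by

$$\Theta_1=\Big\langle\mathbf 1_{i\text{ exposed}}\Big(M+\big\langle|Z_i-Z_j|^2/d_{ij}^2\big\rangle_j\Big)\Big\rangle,\qquad\Theta_2=\big\langle\mathbf 1_{\text{cut early}}\,\delta_{ij}^{-2}\big\rangle.$$

**Lemma 6.** *For suitable constants $L$ and $h$, both $\Theta_1$ and $\Theta_2$ have expectation $O(1/J)$.*

*Proof.* Fix $i$. Except with probability $(b+2)/h$, no $\ell\equiv\theta\pmod h$ has $2^{-\ell}\in[\rho_i/2,L\rho_i]$. In that case all nodes $j$ within $\rho_i/2$ of $i$ have $\ell_j=\ell_i$, and either $\ell_i=0$ or $2^{-\ell_i}\ge L\rho_i$. So $i$ can be exposed only if $(i,\rho_i)$ is split. The density of $M$ is at most 1. Substituting $M=W_i(s)$ in Lemma 5 gives

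$$\Pr[i\text{ exposed}]=O(b/h+\bar M/\sqrt L).$$

Choose $L$ and then $h$ so that $b/h+\bar M/\sqrt L\le1/(J\bar M)$. Since $Q(Z)\le E$, this gives the bound for $\Theta_1$.

Now let $(i,j)$ be cut early, and let $\ell$ be the depth of $C(i,j)$. If $\ell$ were equal to $\ell_i$ or $\ell_j$, then (9) would give $2^{-\ell}<10\cdot2^h\delta_{ij}$, a contradiction. So $i$ and $j$ lie in different clusters of depth $\ell+1$, and $2^{-\ell-1}\ge20L\delta_{ij}$. Thus $(i,s)$ is split for all $s\in[10\delta_{ij},20\delta_{ij}]$. These values are at least $\rho_i(\bar M)$, because the pair is long. Moreover

$$\delta_{ij}^{-2}\le200\int_{10\delta_{ij}}^{20\delta_{ij}}2(\delta_{ij}+s)^{-3}\,ds.$$

Averaging over $j$ and applying Lemma 5 gives $\mathbb E\,\Theta_2=O(\bar M/\sqrt L)=O(1/J)$. □

### 4.3 Solving a box instance

Write $\mathrm{dist}(\xi,\zeta)^2=M\langle|\xi_i-\zeta_i|^2\rangle$. Let $Q_{\rm long}$, $Q_{\rm short}$ and $Q_{\rm in}$ be the parts of $Q$ coming from long pairs, short pairs, and short pairs within a block. By (7) and (3),

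$$\Big|\sqrt{Q_{\rm long}(X[\xi])}-\sqrt{Q_{\rm long}(X[\zeta])}\Big|\le22\,\mathrm{dist}(\xi,\zeta),\qquad|R(X[\xi])-R(X[\zeta])|\le2\,\mathrm{dist}(\xi,\zeta). \tag{11}$$

For these terms, then, an approximate description of each block is enough. Let $\Gamma$ be a finite $\gamma$-net of the ball of radius $K$ in $\mathbb R^D$, for a small constant $\gamma$. A *profile* of a block is a map from the block to $\Gamma$. Although a block may be large, a few profiles suffice.

**Lemma 7.** *Without knowing $\xi^\circ$, we can sample a list of constantly many profiles for each block with the following property. There is a choice $\zeta^\circ$ of one listed profile per block for which $\Theta_3=\mathrm{dist}(\xi^\circ,\zeta^\circ)^2$ has expectation $O(1/J)$.*

*Proof.* Put $\kappa_{ij}=(\delta_{ij}+\rho_i(M))^{-2}-(\delta_{ij}+\rho_i(M/2))^{-2}$. Then $\kappa_{ij}\ge0$ and $\langle\kappa_{ij}\rangle_j=M/2$. The integral over $\log_2M$ telescopes, so $\mathbb E\,\kappa_{ij}\le\delta_{ij}^{-2}/J$ for $i\ne j$. Let $\bar\xi_i=(2/M)\langle\kappa_{ij}\xi_j^\circ\rangle_j$. Jensen's inequality and (6) give

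$$\mathbb E\,\mathrm{dist}(\xi^\circ,\bar\xi)^2\le2\,\mathbb E\big\langle\kappa_{ij}|\xi_i^\circ-\xi_j^\circ|^2\big\rangle=O(1/J).$$

In each block pick a node $o$. Draw $t$ independent nodes from $V$, taking $j$ with probability $(\delta_{oj}+\rho_o)^{-2}/(nM)$. For $i$ in the block, the sample mean of $2\kappa_{ij}(\delta_{oj}+\rho_o)^2\xi_j^\circ$ has expectation $\bar\xi_i$. By (9),

$$\delta_{oj}+\rho_o\le\delta_{ij}+2\cdot2^{-\ell_i}\le2^{h+1}(\delta_{ij}+\rho_i).$$

So the coefficient of $\xi_j^\circ$ is $O(4^h)$, and the sample mean has variance $O(16^h/t)$.

For each of the $|\Gamma|^t$ ways of substituting points of $\Gamma$ for the sampled values of $\xi^\circ$, compute these means and round them to the nearest points of $\Gamma$. This is the list. Substituting the points nearest to the true values gives a profile with $\mathbb E|\zeta_i^\circ-\bar\xi_i|^2=O(16^h(1/t+\gamma^2))$. Choose the constants $t$ and $\gamma$ to make this at most $1/(J\bar M)$. □

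We now minimize

$$\tilde F(\xi,\zeta)=Q_{\rm in}(X[\xi])+Q_{\rm long}(X[\zeta])-2R(X[\zeta])+\sqrt J\,\mathrm{dist}(\xi,\zeta)^2$$

over all $\xi$ with $\xi_i\in\Xi_i$ and all choices $\zeta$ of listed profiles. We need a standard form of matrix regularity [14].

**Lemma 8.** *Let $\mu\in(0,1)$ be fixed. Given an $m\times m$ matrix with entries in $[-\beta,\beta]$, we can find in polynomial time a partition of the indices, and a matrix constant on products of classes, whose difference from the given matrix has operator norm at most $\mu\beta m$. The number of classes is bounded in terms of $\mu$. Indices with equal rows and equal columns share a class.*

*Proof.* Keep the singular values that are at least $\mu\beta m/2$. By the bound $\beta m$ on the Frobenius norm, there are at most $4/\mu^2$ of them. Each corresponding unit singular vector is the image of a unit vector under the matrix or its transpose, divided by the singular value. So its entries are at most $2/(\mu\sqrt m)$ in absolute value, and agree on indices with equal rows and columns. Round the entries to multiples of $\mu^3/(40\sqrt m)$. This changes the truncated matrix by at most $\mu\beta m/2$. Group the indices by their rounded entries. □

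**Lemma 9.** *In polynomial time we can minimize $\tilde F$ up to an additive error $O(\Theta_2+1/J)$.*

*Proof.* For fixed $\zeta$, the minimization over $\xi$ separates into one convex quadratic program per block, which depends only on the profile of that block. We solve these programs for all listed profiles. Up to terms that depend on a single profile, the remaining objective is

$$-2\big\langle\mathbf 1_{\rm long}\,c_{ij}\,\zeta_i\cdot\zeta_j\big\rangle-2\big\langle f_{ij}(\zeta_i,\zeta_j)\big\rangle,$$

where $c_{ij}=r_ir_j/d_{ij}^2\le\delta_{ij}^{-2}$ and

$$f_{ij}(a,a')=\mathbf 1_{\rm far}\,\frac{|Z_i+r_ia-Z_j-r_ja'|-|Z_i-Z_j|}{d_{ij}}\in[-2K,2K].$$

We simplify these interactions in two steps and then minimize exactly.

*Step 1.* Let $h'$ be a large integer constant, and put $\chi=2^{-h'}L'$, which we may assume is at most $1/8$. Let $C$ be a cluster of depth $\ell$. Divide $V_C$ into *atoms*: the nonempty sets $V_{C'}$ for descendants $C'$ of depth $\ell+h'$, and singletons for the remaining nodes. Say that a pair *belongs to $C$* if it is long, has $C(i,j)=C$, and has $\delta_{ij}\ge2^{-\ell}/(2L')$.

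For $i,j\in V_C$, consider all pairs $(i',j')$ with $i'$ in the atom of $i$ and $j'$ in the atom of $j$. If all of them belong to $C$, let $c^C_{ij}$ be the least $c_{i'j'}$. Otherwise let $c^C_{ij}=0$. The matrix $c^C$ is constant on products of atoms, and its entries are at most $4L'^24^\ell$. Also $\sum_Cc^C_{ij}\le\mathbf 1_{\rm long}c_{ij}$.

Suppose $(i,j)$ is long and not cut early, and let $C=C(i,j)$. For $(i',j')$ as above we have $\delta_{ii'},\delta_{jj'}\le2^{-\ell-h'}\le\chi\delta_{ij}$. So $\delta_{i'j'}\ge\frac34\delta_{ij}\geq 2^{-\ell}/(2L')$. Each atom with more than one node lies in $V_{C'}$ for a single child $C'$, so $C(i',j')=C$. If $i'\ne i$, then $\rho_{i'}\le2^{-\ell-h'}\le\delta_{i'j'}$ and $\rho_{j'}\le2\delta_{i'j'}$, so $(i',j')$ is long. The case $j'\ne j$ is symmetric. Thus all these pairs belong to $C$.

Moreover $d_{ii'}\le2\chi\delta_{ij}(d_{ii'}+r_i)$, which gives $d_{ii'}\le4\chi\delta_{ij}r_i\le4\chi\min(r_i,d_{ij})$. The same holds for $j$. By (1), $c^C_{ij}\ge(1-O(\chi))c_{ij}$. By (7), replacing $\mathbf 1_{\rm long}c_{ij}$ with $\sum_Cc^C_{ij}$ therefore changes the objective by $O(\Theta_2+\chi\bar M)$. Choose $h'$ so that $\chi\bar M\le1/J$.

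*Step 2.* Apply Lemma 8 to every matrix $c^C$, and to each of the $|\Gamma|^2$ matrices $(f_{ij}(a,a'))_{i,j}$. By (10), this changes the objective by $O(\mu L'^2\bar M+\mu|\Gamma|^2)$, uniformly in $\zeta$. Choose the constant $\mu$ to make this $O(1/J)$.

*Step 3.* Build the sets $V_C$ from the bottom of the tree upwards, adding their constituent parts one at a time. Let $S\subseteq V_C$ be a union formed in this process. The *type* of $i\in S$ records its classes for the matrices $f(a,a')$ and for the matrices of $C$ and its ancestors. For an ancestor at least $h'$ steps above $C$, all of $V_C$ lies in one atom and hence in one class. So the number of types is bounded by a constant. The interaction of $i\in S$ with a given node outside $S$ depends on $i$ only through its type and the value $\zeta_i$.

The *signature* of a choice of profiles on $S$ counts the nodes of each type that take each value in $\Gamma$. There are polynomially many signatures. Two choices with the same signature interact identically with every choice outside $S$, so we need to keep only the one whose terms within $S$ have the smaller sum. Start with all listed profiles for each block. At each union, try all pairs of stored choices and keep a best one for each signature. By induction, every choice outside $S$ has an optimal completion among those stored for $S$. At the root we obtain an exact minimizer of the simplified objective. □

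The function $\tilde F$ ignores short pairs that join different blocks, and these can be very expensive. To repair them we move the exposed nodes back towards $Z$. Let $e_i$ be the minimum of $\rho_i/2$ and the $\delta$-distances from $i$ to nodes outside its block. Put

$$\varphi_i=\max(0,\,4e_i/\rho_i-1)\in[0,1].$$

Given the pair $(\xi,\zeta)$ from Lemma 9, we output $X=X[\varphi\xi]$. This layout is feasible, since $\Xi_i$ is convex and contains 0.

**Lemma 10.** *With probability at least $2/3$, we have $F(X)\le F(X[\xi^\circ])+O(J^{-1/4})$.*

*Proof.* By Lemmas 6 and 7 and Markov's inequality, with probability at least $2/3$ all of $\Theta_1,\Theta_2,\Theta_3$ are $O(1/J)$. Assume this. By Lemma 9 and (11),

$$\tilde F(\xi,\zeta)\le\tilde F(\xi^\circ,\zeta^\circ)+O(1/J)\le F(X[\xi^\circ])+O(J^{-1/2}). \tag{12}$$

We have $F(X[\xi^\circ])\le E$ and $R(X[\zeta])\le\sqrt E+2K$. So the three nonnegative terms of $\tilde F(\xi,\zeta)$ are $O(1)$. In particular $\mathrm{dist}(\xi,\zeta)=O(J^{-1/4})$. Only exposed nodes have $\varphi_i<1$, so $\mathrm{dist}(\varphi\xi,\xi)^2\le K^2\Theta_1$. By (11),

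$$Q_{\rm long}(X)-2R(X)\le Q_{\rm long}(X[\zeta])-2R(X[\zeta])+O(J^{-1/4}). \tag{13}$$

Let $Y=X[\xi]$ and consider a short pair $(i,j)$. If neither node is exposed, they share a block and $X_i-X_j=Y_i-Y_j$. If they lie in different blocks, then $\varphi_i=\varphi_j=0$ and $X_i-X_j=Z_i-Z_j$. In the remaining case they share a block and one of them, say $i$, is exposed. Then

$$X_i-X_j=\varphi_j(Y_i-Y_j)+(1-\varphi_j)(Z_i-Z_j)+(\varphi_i-\varphi_j)r_i\xi_i.$$

Within a block both $e$ and $\rho$ are 1-Lipschitz for $\delta$, and $e_j\le\rho_j/2$. So $|\varphi_i-\varphi_j|\le6\delta_{ij}/\rho_i$. Since $\delta_{ij}r_i\le d_{ij}$,

$$\frac{|X_i-X_j|}{d_{ij}}\le\frac{|Y_i-Y_j|}{d_{ij}}+\frac{|Z_i-Z_j|}{d_{ij}}+\frac{6K}{\rho_i}.$$

Minkowski's inequality and the second bound in (7) now give

$$\sqrt{Q_{\rm short}(X)}\le\sqrt{Q_{\rm in}(Y)}+O(\sqrt{\Theta_1}).$$

Hence $Q_{\rm short}(X)\le Q_{\rm in}(Y)+O(J^{-1/2})$. Adding (13) gives $F(X)\le\tilde F(\xi,\zeta)+O(J^{-1/4})$, and (12) completes the proof. □

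These lemmas combine to give the main result.

**Theorem 1.** *For every fixed $D$ and $\varepsilon>0$ there is a randomized algorithm for BSM whose running time is polynomial in $\Delta$ and the input length. It returns a feasible layout $X$ which, with probability at least $2/3$, satisfies*

$$\mathrm{stress}(X)\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon n^2.$$

*Proof.* Every candidate is feasible. Suppose first that $Q(X^*)>16/\varepsilon^2$, and let $X$ be the candidate minimizing $Q$. Then

$$\tfrac2{n^2}\mathrm{stress}(X)\le Q(X^*)+1\le(1+\varepsilon)\big(\sqrt{Q(X^*)}-1\big)^2\le(1+\varepsilon)\tfrac2{n^2}\mathrm{OPT}.$$

Otherwise, take the box instance and the $\xi^\circ$ of Lemma 4, which do not depend on the random choices. Choose $J$ so that the error in Lemma 10 is at most $\varepsilon$. With probability at least $2/3$ the corresponding candidate has $F(X)\le F(X^*)+5\varepsilon$. By (2), its stress is at most $\mathrm{OPT}+3\varepsilon n^2$. Running the algorithm with $\varepsilon/3$ gives the stated bound. The running time is treated next. □

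### 4.4 Running time

There are $\Delta^{O(1)}$ anchor maps and sequences of answers. Each needs $O(\log\Delta)$ computations of harmonic measure, which are linear systems, and one convex quadratic program for $Z$. Each box instance needs $O(n)$ further convex quadratic programs and a dynamic program with tables of size $n^{O(1)}$. Rational convex quadratic programs can be solved exactly in polynomial time [18].

The random reals, the radii $\rho_i$, the square roots and the singular vectors are needed only to polynomially many bits. Each $\rho_i(M)$ decreases at a rate of at least $\rho_i/(2M)$, so near-ties in the definitions of blocks and long pairs have negligible probability. The same holds for the random partitions. Other rounding errors change the objective negligibly, and rounding $\varphi_i$ within $[0,1]$ preserves feasibility exactly. The failure probability can be reduced by repetition.

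## 5 Applications

### 5.1 Hierarchical drawings

In a hierarchical drawing the vertical axis carries the levels of a directed graph, and the horizontal axis has a single level [9]. This and every other case of the problem of [10] on unweighted graphs are covered by the following statement.

**Corollary 1.** *Fix $D$ and $\varepsilon>0$. Given a connected unweighted graph and any levels on each axis, we can find in randomized polynomial time a layout that obeys the orthogonal ordering constraints and has stress at most $\mathrm{OPT}+\varepsilon n^2$. Here $\mathrm{OPT}$ is taken over all such layouts in $\mathbb R^D$.*

*Proof.* The one-point layout shows that $\mathrm{OPT}\le\binom n2$. So an optimal layout has $|X_i-X_j|\le(n+1)d_{ij}\le n^2$ for all pairs. After a translation we may take $\Delta=n^2$. Apply Theorem 1 with $\varepsilon/2$. □

Within a drawing area of polynomial size, Theorem 1 also allows minimum gaps between bands, bands of equal height, pinned nodes and prescribed rectangles.

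For graphs of bounded diameter the guarantee becomes multiplicative. Every layout of a graph of diameter $k\le(n/2)^{1/D}/10$ has stress at least $n^2/(81(10k)^D)$ [8]. For fixed $k$ and such $n$, we therefore obtain stress at most $(1+\varepsilon)\mathrm{OPT}$.

### 5.2 Order-preserving adjustment

Suppose the orthogonal order of a given drawing is to be kept. On each axis, let the levels be the sets of nodes with equal coordinates, and impose $p_k=q_k$. Every coordinate is then a boundary variable. Theorem 1 therefore allows *any* linear constraints on the coordinates, within a drawing area of polynomial size. These include minimum separations, alignments, convex polygonal regions and constraints that couple the axes.

### 5.3 General separation constraints

Separation constraints have the form $x_i+g\le x_j$ for arbitrary pairs of nodes [11]. We show that Theorem 1 does not extend to them, even when $g=0$. We also show that for the full BSM problem, the dependence on $\Delta$ cannot be replaced by a dependence on $\log\Delta$. Both conclusions assume that NP-hard problems have no randomized polynomial-time algorithms.

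**Theorem 2.** *There is an $\varepsilon_0>0$ such that, in the plane, it is NP-hard to find a feasible layout of stress at most $(1+\varepsilon_0)\mathrm{OPT}+\varepsilon_0n^2$ in each of the following settings:*

*(a) complete graphs, with arbitrary lists of constraints $x_i\le x_j$ and $y_i\le y_j$;*

*(b) BSM instances in which $\Delta$ may be exponential in $n$.*

*Proof.* (a) For some $c>0$ it is NP-hard to estimate the maximum cut of a graph with $m$ edges to within $cm$ [16]. Give each vertex $u$ a sign $a_u$ and each edge $e=uv$ a sign $b_e$. Introduce four clauses per edge, each forbidding one pair of signs: the two with $a_u\ne b_e$ and the two with $a_v=b_e$. The least number $U$ of violated clauses is $m$ minus the maximum cut.

Two opposite inequalities give an equality. Tie $n_0$ *heavy* nodes to a common point, which we take as the origin. For each clause forbidding $(a_u,b_e)=(s,t)$, create the following *light* nodes:

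* $w$ nodes tied to $(\alpha_u,0)$ and $w$ nodes tied to $(0,\beta_e)$, where the free coordinates $\alpha_u$ and $\beta_e$ are shared among clauses;
* one clause node $(x,y)$ with $sx\ge s\alpha_u$ and $ty\ge t\beta_e$.

There are $n_1=4m(2w+1)$ light nodes, and all constraints have the required form. All ideal distances are 1. Put $\kappa=(\sqrt2-1)^2$.

Given optimal signs, set $\alpha=a$ and $\beta=b$. The node of a satisfied clause can be placed at $(s,0)$ or $(0,t)$, and that of a violated clause at $(s,t)$. Each pair of light nodes costs less than 4. So $\mathrm{OPT}\le\binom{n_0}2+n_0\kappa U+2n_1^2$.

Conversely, take any feasible layout and read off the signs of $\alpha$ and $\beta$, counting zero as positive. The node of a violated clause has norm at least $z=\sqrt{\alpha_u^2+\beta_e^2}$. Against each heavy node, the light nodes of this clause therefore cost at least

$$w(|\alpha_u|-1)^2+w(|\beta_e|-1)^2+\max(0,z-1)^2\ \ge\ w(z-\sqrt2)^2+\max(0,z-1)^2\ \ge\ \frac{w\kappa}{w+1}.$$

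So the stress is at least $\binom{n_0}2+n_0\kappa\big(U-m/(w+1)\big)$. Choose a large constant $w$, then a large constant ratio $n_0/n_1$, and then a small $\varepsilon_0$. Since $n=O(m)$ and $\mathrm{OPT}\le n^2$, the stress of an approximate solution determines $U$ to within $cm$.

(b) Consider formulas with three literals per clause in which each of the $k$ variables occurs five times. For some $c>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $ck$ clauses [13].

Pin $n_0$ heavy nodes, with mutual distances 1, at the origin, and let them form the first level on both axes. For $e=1,\dots,k$, add a node at distance $4^e$ from all earlier nodes; this defines an ultrametric. Give it the next level on both axes, with a band of width zero. Take $\Delta=4^k$. By linear constraints on the boundaries, require

$$X_e=\tfrac15\,4^e\,(3+t_e,\;4-t_e),\qquad0\le t_e\le1.$$

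Require also that the values $t_e$ or $1-t_e$ of the literals in each clause sum to at least 1. The choice $t\equiv\frac12$ is feasible.

Each pair of variable nodes costs at most 1. Also $|X_e|^2/16^e=1-2t_e(1-t_e)/25$. A satisfying assignment thus gives stress at most $\binom{n_0}2+k^2$. In any feasible layout, rounding $t$ satisfies every clause that has no variable with $t_e\in[\frac13,\frac23]$. In the unsatisfiable case at least $ck/5$ variables must therefore lie in this interval, and each costs $\Omega(n_0)$. Taking $n_0$ to be a large constant multiple of $k$ gives a gap of $\Omega(n^2)$, while the optimum in the satisfiable case is at most $n^2$. □

## 6 Conclusion and Further Work

In fixed dimension, stress minimization with orthogonal ordering constraints has an additive approximation scheme on all connected unweighted graphs, whatever the number and sizes of the levels. The same guarantee is NP-hard for general separation constraints. The two classes thus differ sharply for global optimization, although each gives a convex quadratic program in a single majorization step.

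Our exponent grows very quickly with $1/\varepsilon$, and it would be useful to know whether it can be made independent of $\varepsilon$. Theorem 2(b) uses linear constraints on the boundaries, so it leaves open whether plain ordering constraints can be handled on metrics with exponentially large distances. We also do not obtain a multiplicative guarantee when the optimum is much smaller than $n^2$.
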